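# Optimal False Alarm Bounds for the Minimum Volume Covering Ellipsoid in Kernel-Defined Feature Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regularised minimum volume covering ellipsoid reports a point as novel when its Mahalanobis distance reaches a threshold. Dolia, De Bie, Harris, Shawe-Taylor and Titterton bounded the probability of a false alarm by a PAC-Bayes argument, with a complexity term that diverges as the regularisation vanishes. We prove a bound in which the ellipsoid is measured by its effective dimension $D$ alone. For the hard margin ellipsoid with $D\ge1$, raising the threshold by a factor $1+\eta\le2$ gives a false alarm probability of $O((D/\eta+\ln(1/\delta))/n)$ for every distribution. This order is optimal. For the soft margin ellipsoid the empirical error enters with coefficient one. We also determine the worst-case rate of the classical ellipsoid in $\mathbb R^m$, which is $(\min\{m/\eta,m^2\}+\ln(1/\delta))/n$.

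## 1 Introduction

The minimum volume covering ellipsoid (MVCE) of $n$ points drawn from an unknown distribution $\mathcal D$ is a natural estimate of the support of $\mathcal D$. Dolia et al. [4] regularised it with a parameter $\gamma>0$, so that it can be used for novelty detection in a kernel-defined feature space. A *false alarm* occurs when a fresh point from $\mathcal D$ has Mahalanobis distance at least a threshold $\theta$.

Theorem 2 of [4] bounds the false alarm probability by twice the error of a randomised detector. With confidence $1-\delta$, the Kullback-Leibler divergence between the empirical and true errors of that detector is at most
$$\frac1n\left[\frac1{2\sigma^2}\Big(\sum_j\frac{\lambda_j^2}{\gamma^2(\lambda_j+\gamma)^2}+\theta^2\Big)+\ln\frac{n+1}\delta\right].\tag{1}$$
Here the $\lambda_j$ are the eigenvalues of the weighted kernel matrix and $\sigma$ is the scale of the randomisation. For a normalised kernel, telling a distance $\tau$ from $\theta=(1+\eta)\tau$ requires $\sigma=O(\eta\tau)$. Suppose that there are $r$ eigenvalues equal to $1/r\ge\gamma$, so that the boundary of the ellipsoid lies at a distance $\tau$ of order $r$. The bracket in (1) is then at least of order $(r/\eta^2)(r\gamma)^{-2}$. We show that $r/\eta$ suffices, for every $\gamma$.

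Later work does not close this gap. The tight margin bounds for halfspaces [9] and the margin bounds for scenario programs [10] rest, like (1), on a squared ratio of norm to margin. The PAC-Bayes analysis of [3] treats the related detector with uniform weights, again through a randomised error. Compression and scenario bounds [1, 2] count support points, of which there can be of order $m^2$ in $\mathbb R^m$, and $n$ in a feature space. The recent study of confidence ellipsoids [5] uses the VC dimension, also of order $m^2$.

The closest work in method is the optimal bound of Hanneke and Kontorovich [6] for the hard margin support vector machine, whose plan we follow. They express moments of the error as counts of held-out sets, and bound these counts by an entropy induction driven by the optimality conditions. Their induction uses a Euclidean variance, which is bounded from the outset. For ellipsoids we use a log-determinant quantity that has no such bound, and a separate step based on determinantal sampling is needed to control it. The induction must also give $1/\eta$ rather than $1/\eta^2$, and must allow for training points outside the ellipsoid.

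Our main result is Theorem 1. Theorems 2 and 3 show that its hard margin case is optimal, both in feature spaces and in finite dimensions.

## 2 The Regularised Ellipsoid in a Feature Space

We identify data points with their images in a separable Hilbert space, and make no assumption on their norms. Fix $\gamma>0$ and $\nu\in(0,1]$, and put $c=1/(\nu n)$. The soft margin problem of [4] is
$$\max_{\alpha}\ \ln\det(M/\gamma),\qquad M=\gamma I+\sum_{i=1}^n\alpha_ix_ix_i',\qquad 0\le\alpha_i\le c,\quad\sum_i\alpha_i=1.\tag{2}$$
By strict concavity the optimal $M$ is unique, and it is a continuous symmetric function of the sample. The Mahalanobis distance is $d(x)=x'M^{-1}x$. We write $d_i=d(x_i)$, and note that $\alpha_id_i<1$. With $\lambda_j$ the eigenvalues of $M-\gamma I$, the *effective dimension* is
$$D=\sum_i\alpha_id_i=\sum_j\frac{\lambda_j}{\lambda_j+\gamma}.$$

The derivative of the objective in $\alpha_i$ is $d_i$, and no transfer of weight between two points can improve an optimal $\alpha$. Hence $\mu=\min\{d_i:\alpha_i>0\}$ satisfies $0\le\mu\le D$ and
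$$\alpha_i>0\ \Rightarrow\ d_i\ge\mu,\qquad\alpha_i<c\ \Rightarrow\ d_i\le\mu.\tag{3}$$
In particular at most $\nu n$ training points have $d_i>\mu$. The *hard margin* problem is the case $c>1$, in which $\max_id_i=\mu=D$.

## 3 Counting Held-Out Sets

This section is deterministic. Fix integers $q\ge1$ and $k\ge0$, points $x_1,\dots,x_{n+q}$, and numbers
$$0<\omega\le\tfrac12,\qquad\tau>0,\qquad\theta=e^\omega\tau,\qquad\Lambda\ge\max\{1,\tau\}.$$
We work in the span of the points. For a set $B$ of $q$ indices, choose a solution of (2) for the other $n$ points, and put $\alpha_i=0$ for $i\in B$. This makes $\alpha$, $M$, $P=M^{-1}$, $\mu$, $D$ and all $n+q$ distances $d_i$ functions of $B$. We wish to count the family $\mathcal F$ of sets $B$ for which
$$D\le\Lambda,\qquad\#\{i\notin B:d_i>\tau\}\le k,\qquad d_i\ge\theta\ \text{ for all }i\in B.$$
The count will be expressed through
$$K_0=\frac\Lambda\omega\ge2\Lambda,\qquad\beta=\frac{K_0}{2(K_0+k+q)},\qquad A=\ln\frac4\beta>2.$$

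Let $h$ be the binary entropy in nats. For $s\in(0,1]$ and $y>0$ we have
$$h(s)\le s\ln(e/s)\le\min\{2\sqrt s,\ s\ln(1/y)+y\}.\tag{4}$$
Applying this to $1-s$ with $y=\beta/2$ gives
$$h(s)-\beta s\le A(1-s)\qquad\text{for }s\ge\tfrac12.\tag{5}$$

For a nonempty $\mathcal G\subseteq\mathcal F$, let $B$ be uniform on $\mathcal G$, and let a bar denote expectation. The *spread* of $\mathcal G$ is
$$J(\mathcal G)=\ln\det\bar P-\mathbb E\ln\det P\ge0.$$
It vanishes only if $P$ is constant on $\mathcal G$. For every positive definite $N$ we have $\ln\det(\bar PN)\le\operatorname{tr}(\bar PN-I)$, and so
$$J(\mathcal G)\le\mathbb E\big[\operatorname{tr}(PN-I)-\ln\det(PN)\big].\tag{6}$$
We call $\mathcal G$ *narrow* if its values of $\mu$ lie in an interval of length $\omega\Lambda$.

*Reduction to bounded spread.* The first step removes all dependence on $\gamma$ and on the norms of the data. It combines determinantal sampling [8] with the disjoint events argument familiar from Tuza's inequality for set pairs [12].

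**Lemma 1.** *The family $\mathcal F$ can be partitioned into at most $e^{6K_0A}$ narrow families, each of spread at most $15\Lambda$.*

*Proof.* Fix $B\in\mathcal F$ and put $\ell_i=\alpha_id_i$. Call $i\notin B$ *far* if $d_i>\Lambda$. There are at most $k$ far indices, and by (3) each has $\alpha_i=c$. Put $j_i=\lfloor\ln(1/\ell_i)\rfloor$ for far $i$, and $j_i=0$ otherwise. Define ceilings
$$b_i=\begin{cases}\infty&i\in B,\\ e^{-j_i}/c&i\text{ far},\\ \Lambda&\text{otherwise}.\end{cases}$$
Then $b_i\ge\max\{d_i,\Lambda\}$ for all $i$, and $b_i\le ed_i$ for far $i$. Hence $\sum_{i\notin B}\alpha_ib_i\le\Lambda+eD\le4\Lambda$.

Let $\Gamma_T=(x_i'x_l/\gamma)_{i,l\in T}$. Expanding in principal minors gives
$$\det(M/\gamma)=\sum_T\det\Gamma_T\prod_{i\in T}\alpha_i.$$
Draw $T$ with probability $\pi(T)$ proportional to its term. Then $T$ avoids $B$, and differentiating in $\alpha_i$ shows that $\Pr(i\in T)=\ell_i$. Put
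$$N_T=\gamma I+\sum_{i\in T}\frac{x_ix_i'}{b_i},\qquad X(T)=|T|+\sum_{i\in T}\ln(\alpha_ib_i)-\ln\pi(T),\qquad Y(T)=\sum_{i\in T}(A+j_i).$$
Keeping one term in the expansion of $\det(N_T/\gamma)$ gives $\det(N_T/\gamma)\ge\det\Gamma_T/\prod_{i\in T}b_i$. This says that $\ln\det M-\ln\det N_T\le X(T)-|T|$.

Suppose that $\tilde B\in\mathcal F$ has $\det\tilde M\le\det M$ and $\tilde b_i\le b_i$ for all $i\in T$. Then $\operatorname{tr}(\tilde PN_T-I)=\sum_{i\in T}\tilde d_i/b_i-\tilde D\le|T|$, so
$$0\le\operatorname{tr}(\tilde PN_T-I)-\ln\det(\tilde PN_T)\le X(T).\tag{7}$$
The choice $\tilde B=B$ shows that $X\ge0$. The entropy of $T$ is at most $\sum_ih(\ell_i)$, so (4) gives
$$\mathbb E_\pi X\le D+\sum_{\ell_i>0}\ell_i\ln\frac{e\alpha_ib_i}{\ell_i}\le D+\sum_{i\notin B}\alpha_ib_i\le5\Lambda,$$
$$\mathbb E_\pi Y\le A\Lambda+\sum_{i\text{ far}}\ell_i\ln\frac1{\ell_i}\le A\Lambda+\Lambda\ln\frac1\beta+k\beta\le\tfrac54K_0A.$$
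By Markov's inequality we can fix a set $T_B$ with $X(T_B)\le15\Lambda$ and $Y(T_B)\le4K_0A$.

We now form classes greedily. Among the unassigned members of $\mathcal F$, choose a *leader* $B$ with the largest $\det M$. Its class consists of all unassigned $\tilde B$ with $\tilde b_i\le b_i$ on $T_B$. By (6) and (7), every nonempty subfamily of a class has spread at most $15\Lambda$.

To count the leaders, take independent variables $Z_1,\dots,Z_{n+q}$. Each is set to $\infty$ with probability $1-\beta$, to $\Lambda$ with probability $\beta/2$, and to $\max\{\Lambda,e^{-j}/c\}$ with probability $\beta2^{-j-2}$ for $j=0,1,\dots$. Let $\Omega_B$ be the event that $Z_i\ge b_i$ for all $i$, with equality on $T_B$. At most $k+q$ ceilings exceed $\Lambda$, so
$$\Pr(\Omega_B)\ge(1-\beta)^{k+q}e^{-Y(T_B)}\ge e^{-K_0-4K_0A}\ge e^{-5K_0A}.$$
If $\tilde B$ is a later leader than $B$, then $\tilde b_i>b_i$ for some $i\in T_B$, so $\Omega_B$ and $\Omega_{\tilde B}$ are disjoint. There are therefore at most $e^{5K_0A}$ classes. Finally, split each class according to $\mu\in[0,\Lambda]$ into at most $\lceil1/\omega\rceil\le e^{K_0}$ narrow families. ∎

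*Finding an informative index.* Given $\mathcal G$, put $p_i=\Pr(i\in B)$, and call $i$ *open* if $0<p_i<1$. A *test* at an open index $i$ is an event $E$ with
$$\{i\in B\}\subseteq E\subseteq\{d_i>\tau\}.$$
Its *gain* is $g=-\mathbb E\ln y$, where $y=\mathbb E[d_i\mid\mathbf 1_E]/\bar d_i$. Since $\mathbb Ey=1$, we also have
$$g=\mathbb E\,\phi(y),\qquad\phi(y)=y-1-\ln y\ge\frac{(y-1)^2}{2\max\{1,y\}}.\tag{8}$$
The entropy of a test will be compared with its gain through the decreasing function
$$\psi(v)=v^{-2}\min\{1,v/\omega\}^{3/2},\qquad0<v\le1.$$
It satisfies $\psi(1)=1$ and $\int_0^1\psi\le3/\omega$. This integral is the source of the linear dependence on $1/\eta$.

**Lemma 2.** *Let $\mathcal G$ be narrow, with spread $J>0$, and put $v=\min\{1,J/(3\Lambda)\}$. There is a test whose probability $s$ and gain $g$ satisfy*
$$h(s)-\beta s\le80A\,\psi(v)\,g.$$

*Proof.* Apply (6) with $N$ an independent copy of $M$, and average. With $f_i=d_i-\mu$, and using $\sum_i\alpha_i=1$, we get
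$$J\le\operatorname{tr}(\bar M\bar P)-\mathbb E\operatorname{tr}(MP)=-\sum_i\operatorname{Cov}(\alpha_i,d_i)=-\sum_i\operatorname{Cov}(\alpha_i,f_i).$$
Indices with $p_i=1$ contribute nothing. For the others, (3) shows that $\alpha_i$ and $f_i$ are similarly ordered on the event $i\notin B$: if $\alpha_i>\tilde\alpha_i$, then $f_i\ge0\ge\tilde f_i$. Their conditional covariance is therefore nonnegative, which gives
$$\mathbb E[\alpha_if_i]\ge\bar\alpha_i\,\mathbb E[f_i\mid i\notin B].$$
In particular, indices with $p_i=0$ contribute at most zero. Put $u_i=\mathbb E[d_i\mid i\notin B]$. As $\mu$ varies by at most $\omega\Lambda$, the last inequality yields both
$$J\le\sum_{i\text{ open}}\bar\alpha_i(\bar d_i-u_i+p_i\omega\Lambda)\qquad\text{and}\qquad\sum_{i\text{ open}}\bar\alpha_iu_i\le\mathbb ED+\omega\Lambda\le\tfrac32\Lambda.$$
If every open index had $p_i<v/\omega$ and $\bar d_i<(1+v)u_i$, we would get $J\le\frac52v\Lambda<J$. So some open $i$ violates one of these conditions. Put $z=\min\{1,v/\omega\}$, so that $v\le z$ and $\psi(v)=z^{3/2}/v^2$.

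*Case 1: $p_i\ge v/\omega$.* Here $z=v/\omega$ and $\psi(v)=z^{-1/2}\omega^{-2}$. If $\bar d_i\le\sqrt{\tau\theta}$, take $E=\{d_i\ge\theta\}$, so that $y\ge e^{\omega/2}$ on $E$. Otherwise take $E=\{d_i>\tau\}$, so that $y\le e^{-\omega/2}$ off $E$. Since $\phi(e^{\pm\omega/2})\ge\omega^2/9$, both choices give
$$g\ge\min\{s,1-s\}\,\omega^2/9,\qquad s\ge p_i\ge z.$$
If $s\ge\frac12$, then (5) gives $h(s)-\beta s\le9A\omega^{-2}g\le9A\psi(v)g$. If $s<\frac12$, then (4) gives $h(s)\le2sz^{-1/2}\le18\psi(v)g$.

*Case 2: $p_i<v/\omega$ and $\bar d_i\ge(1+v)u_i$.* Take $E=\{i\in B\}$, so that $s=p_i\le z$. Off $E$ we have $y=u_i/\bar d_i\le1-v/2$.

If $s\ge\frac12$, then $z\ge\frac12$, and (8) gives $g\ge(1-s)v^2/8$. By (5), $h(s)-\beta s\le8Av^{-2}g\le23A\psi(v)g$.

If $s<\frac12$, put $t=(1-s)(1-u_i/\bar d_i)\ge v/4$. On $E$ we have $y=1+t/s$, so (8) gives
$$g\ge\frac{t^2}{2(s+t)}\ge\frac{v^2}{32s+8v}\ge\frac{v^2}{40z}.$$
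Hence $h(s)\le2\sqrt z\le80\psi(v)g$. ∎

*The count.* We now apply such tests repeatedly, in an induction modelled on that of [6].

**Lemma 3.** $\ |\mathcal F|\le e^{1207K_0A}\,\big(e(k+q)/q\big)^q.$

*Proof.* The function
$$\Phi(J)=80A\int_0^J\psi\big(\min\{1,t/(3\Lambda)\}\big)\,dt$$
is increasing and concave, and $\Phi(15\Lambda)\le80A(9K_0+12\Lambda)\le1200K_0A$. Fix $\rho\in(0,1)$ and define charges
$$r_i=\begin{cases}\beta+\ln\frac1\rho&i\in B,\\ \beta+\ln\frac1{1-\rho}&i\notin B,\ d_i>\tau,\\ 0&\text{otherwise}.\end{cases}$$
We claim that every nonempty narrow $\mathcal G\subseteq\mathcal F$ satisfies
$$\ln|\mathcal G|\le\Phi(J(\mathcal G))+\sum_{i\text{ open}}\mathbb E\,r_i.\tag{9}$$

We use induction on $|\mathcal G|$, the case $|\mathcal G|=1$ being trivial. Write $J=J(\mathcal G)$. If $J>0$, take the index $i$ and the test $E$ of Lemma 2. If $J=0$, take any open $i$. Then $d_i$ is constant and at least $\theta$, so $E=\mathcal G$ is a test, with $h(s)=g=0$.

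Split $\mathcal G$ into the cells $E^c$, $E\cap\{i\notin B\}$ and $\{i\in B\}$, and let $\mathcal C$ be the cell containing the random $B$. Each nonempty cell is a proper narrow subfamily. Its open indices are open in $\mathcal G$ and differ from $i$. The entropy of $\mathcal C$ is
$$H(\mathcal C)=h(s)+s\,h(p_i/s)\le h(s)+p_i\ln\frac1\rho+(s-p_i)\ln\frac1{1-\rho}\le h(s)-\beta s+\mathbb E\,r_i.$$

The map $P\mapsto\ln\det P-\ln(x_i'Px_i)$ is concave. Indeed, take an orthonormal basis whose first vector is parallel to $x_i$. Up to a constant, the map is the log-determinant of the Schur complement of $P_{11}$, and that complement is concave in $P$. Jensen's inequality for this map, and then for the logarithm, gives
$$J-\mathbb EJ(\mathcal C)=\ln\det\bar P-\mathbb E\ln\det\mathbb E[P\mid\mathcal C]\ \ge\ \ln\bar d_i-\mathbb E\ln\mathbb E[d_i\mid\mathcal C]\ \ge\ g.$$
When $J>0$, the concavity of $\Phi$ and Lemma 2 now imply
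$$\mathbb E\,\Phi(J(\mathcal C))\le\Phi(J-g)\le\Phi(J)-g\Phi'(J)\le\Phi(J)-(h(s)-\beta s).$$
When $J=0$, the inequality between the outer terms is immediate. Since $\ln|\mathcal G|=H(\mathcal C)+\mathbb E\ln|\mathcal C|$, the induction hypothesis gives (9).

Take $\rho=q/(k+q)$ if $k\ge1$, and $\rho=1/e$ if $k=0$. For every $B\in\mathcal F$,
$$\sum_ir_i\le\beta(k+q)+q\ln\frac1\rho+k\ln\frac1{1-\rho}\le\frac{K_0}2+q\ln\frac{e(k+q)}q.$$
Applying (9) to each family of Lemma 1 completes the proof. ∎

## 4 Statistical Learning Analysis

Now let the training set be an $n$-sample from $\mathcal D$. The false alarm probability at threshold $\theta$ is
$$R(\theta)=P_{x\sim\mathcal D}\big(d(x)\ge\theta\big).$$
For the parameters of Section 3, let $\mathcal A$ be the event that $D\le\Lambda$ and at most $k$ training points have $d_i>\tau$.

Following [6], draw $q$ further points. The probability that their indices form a member of $\mathcal F$ is $\mathbb E[\mathbf 1_{\mathcal A}R(\theta)^q]$. By exchangeability it also equals $\mathbb E|\mathcal F|/\binom{n+q}q$. We have $\binom{n+q}q\ge n^q/q!$, $\ q!\le e\sqrt q\,(q/e)^q$ and $e\sqrt q\le8(1+q)\le e^{K_0A}$. Lemma 3 therefore gives
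$$\mathbb E\big[\mathbf 1_{\mathcal A}R(\theta)^q\big]\le e^{1208K_0A}\Big(\frac{k+q}n\Big)^q.\tag{10}$$
This moment bound leads to the main result.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Fix $\gamma>0$ and $\nu\in(0,1]$, a distribution $\mathcal D$, and $\delta\in(0,1)$. With probability at least $1-\delta$, the solution of (2) for an $n$-sample satisfies, simultaneously for all $0<\tau<\theta$,*
$$R(\theta)\le\frac kn+C\,\frac{\sqrt{kG}+G}n,$$
*where $k$ is the number of training points with $d_i>\tau$, and*
$$K=\max\{1,\tau,D\}\,\frac\theta{\theta-\tau},\qquad G=K\ln\Big(e+\frac kK\Big)+\ln\frac1\delta+\ln\ln\Big(e+\frac1\tau\Big).$$

The last term of $G$ only pays for uniformity over very small thresholds, and it is below one when $\tau\ge1$. For the soft margin ellipsoid, any $\tau\ge\mu$ gives $k/n\le\nu$. For the hard margin ellipsoid, any $\tau\ge\max\{1,D\}$ gives $k=0$. For all such $\tau$ and all $\eta>0$ we then have
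$$R\big((1+\eta)\tau\big)\le\frac{2C}n\left[\Big(1+\frac1\eta\Big)\tau+\ln\frac1\delta\right].\tag{11}$$
Compared with the theorem of [4], the factor $\gamma^{-2}$, the term $\ln(n+1)$ and the outer factor two have gone, and $\eta^{-2}$ has become $\eta^{-1}$. The gain is one of order. Our constant is large, and we do not claim a numerically smaller bound on every sample.

*Proof.* First fix the parameters of Section 3 other than $q$, together with $\delta_0\in(0,1)$. For a constant $C_1\ge1$ put
$$G_0=C_1\Big(K_0\ln\Big(e+\frac k{K_0}\Big)+\ln\frac1{\delta_0}\Big),\qquad q=\big\lceil\sqrt{kG_0}+G_0\big\rceil.$$
Then $k+q\le2k+2G_0$, so $A\le\ln16+\ln(1+k/K_0)+\ln(1+G_0/K_0)$. Since $G_0/K_0\ge C_1$ and $t^{-1}\ln(1+t)$ is decreasing,
$$K_0A\le G_0\,\frac{4+\ln(1+C_1)}{C_1}.$$
A large absolute $C_1$ therefore ensures that $1208K_0A+\ln(1/\delta_0)\le G_0$. Apply Markov's inequality to (10), and use $e^t\le1+2t$ on $[0,1]$. Outside an event of probability at most $\delta_0$, the event $\mathcal A$ implies
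$$nR(\theta)\le(k+q)e^{G_0/q}\le k+3\sqrt{kG_0}+3G_0+1.\tag{12}$$

We use (12) for all integers $a\ge1$, $b\in\mathbb Z$, $\Lambda\ge1$ and $k\ge0$ with $\Lambda\ge e^{b2^{-a}}$. In each case we take $\omega=2^{-a}$, the thresholds $\tau_0=e^{b\omega}$ and $\theta_0=e^{(b+1)\omega}$, and
$$\delta_0=\frac{\delta\,2^{-a-\Lambda}}{(|b|+2)^2(k+2)^2}.$$
These failure probabilities sum to less than $\delta$. Suppose that no failure occurs.

Given $\tau<\theta$, let $a\ge1$ be minimal with $2^{1-a}\le\ln(\theta/\tau)$, and put $b=\lceil2^a\ln\tau\rceil$. Then
$$\tau\le\tau_0\le e^{1/2}\tau,\qquad\theta_0\le\theta,\qquad2^a\le\frac{4\theta}{\theta-\tau}.$$
Take $\Lambda=\lceil\max\{1,\tau_0,D\}\rceil$, and $k$ as in the theorem. The corresponding event $\mathcal A$ holds, $K_0\le12K$, and $R(\theta)\le R(\theta_0)$.

The function $t\ln(e+k/t)$ is increasing and $K\ge1$. Hence $K_0\ln(e+k/K_0)$, $a$, $\Lambda$ and $\ln(k+2)$ are all $O(K\ln(e+k/K))$. Also $|b|\le2^a|\ln\tau|+1$, so $\ln(|b|+2)=O(K+\ln\ln(e+1/\tau))$. Thus $G_0=O(G)$, and (12) gives the theorem. ∎

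## 5 Optimality of the Bound

*Feature spaces.* We first show that (11) has the right order in all its parameters. Throughout this section $L=\ln(1/\delta)$.

**Theorem 2.** *Let the feature space be infinite-dimensional. For all $\gamma>0$, $\tau\ge1$, $\eta>0$, $n\ge1$ and $\delta\in(0,\frac12)$ there is a distribution such that, with probability greater than $\delta$, the hard margin ellipsoid has $D\le\tau$ and*
$$R\big((1+\eta)\tau\big)\ge\frac18\min\Big\{1,\ \frac{(1+1/\eta)\tau+L}n\Big\}.$$

*Proof.* Put $\theta=(1+\eta)\tau$, $K=(1+1/\eta)\tau$ and $\epsilon=\min\{\frac12,\max\{K,L\}/(2n)\}$. Give mass $1-\epsilon$ to the origin, and spread mass $\epsilon$ evenly over $2n$ orthogonal vectors of squared norm $\gamma\theta$. Each unseen vector has distance $\theta$, so $R(\theta)\ge\epsilon/2$ for every sample.

With probability greater than $\delta$, at most $K$ sample points are nonzero. This follows from Markov's inequality if $K\ge L$, and from $(1-\epsilon)^n>e^{-2n\epsilon}\ge\delta$ otherwise. On this event $M-\gamma I$ has rank $j\le K$ and trace at most $\gamma\theta$. By concavity, $D\le j\theta/(j+\theta)\le K\theta/(K+\theta)=\tau$. ∎

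*The classical ellipsoid.* Because Theorem 1 is uniform in $\gamma$, it also applies without regularisation. For a sample $S\subset\mathbb R^m$, let $\mathcal E_S$ be the origin-centred MVCE of $S$, taken within the span of $S$.

**Theorem 3.** *There are absolute constants $C_2,c_2>0$ with the following property. Let $m\ge2$, $0\le\eta\le\frac18$ and $\delta\in(0,\frac12)$. Put $m_\eta=\min\{m/\eta,m^2\}$, with $m_0=m^2$.*

*(a) For every distribution on $\mathbb R^m$ and every $n$, with probability at least $1-\delta$ the mass outside $\sqrt{1+\eta}\,\mathcal E_S$ is at most $C_2(m_\eta+L)/n$.*

*(b) For every sufficiently large $n$ there is a distribution on $\mathbb R^m$ for which, with probability greater than $\delta$, this mass is at least $c_2(m_\eta+L)/n$.*

So a fixed dilation, however slight, makes the number of samples needed linear rather than quadratic in the dimension.

*Proof.* (a) The bound with $m^2$ is known. By John's theorem [7, 11], $\mathcal E_S$ is the MVCE of at most $m(m+1)/2$ sample points. Choosing the first such subset in a fixed order gives a stable compression scheme, that is, one whose selection is unchanged when unselected points are removed. A consistent stable scheme of size $l$ has error $O((l+L)/n)$ with probability at least $1-\delta$ [1].

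For the bound with $m/\eta$, let $V$ be the span of $S$, let $r=\dim V$, and put $\tau=\max\{1,r\}$. By the standard duality [11], $\mathcal E_S=\{x\in V:x'M_0^{-1}x\le r\}$, where $M_0$ is the unique matrix of largest determinant on $V$ in the convex hull of the $x_ix_i'$.

As $\gamma\to0$, compactness and uniqueness show that the hard margin $M$ converges to $M_0$ on $V$, while $d(x)\to\infty$ off $V$. So every $x\notin\sqrt{1+\eta}\,\mathcal E_S$ has $d(x)\ge(1+\eta)\tau$ for all small $\gamma$. By Fatou's lemma, the mass of these points is at most $\liminf R((1+\eta)\tau)$ along $\gamma=1,\frac12,\frac13,\dots$. Since $D\le\tau\le m$, (11) shows that each term of this sequence exceeds $2C(2m/\eta+L)/n$ with probability at most $\delta$. By Fatou's lemma again, the same holds for the lower limit.

(b) Put $\Delta=\min\{m-1,\lfloor1/(4\eta)\rfloor-1\}\ge1$, with $\Delta=m-1$ if $\eta=0$, and let $t=1/(2\Delta+2)$. On $\{1,\dots,m\}$ take $\lfloor m/(\Delta+1)\rfloor$ disjoint cliques of size $\Delta+1$. They have $W\ge m\Delta/4\ge m_\eta/48$ edges. To each edge attach the point
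$$x_{ij}=\frac{e_i-e_j}{\sqrt{2-2t}},$$
where the $e_i$ are the coordinate vectors. We claim that if $S$ consists of all the $e_i$ and some edge points, then every other edge point lies outside $\sqrt{1+\eta}\,\mathcal E_S$.

Write $\mathcal E_S=\{x:x'Qx\le1\}$, so that $Q_{ii}\le1$. By John's theorem,
$$N=Q^{-1}=\sum_iw_ie_ie_i'+\sum_{i<j}w_{ij}(e_i-e_j)(e_i-e_j)',$$
with nonnegative weights that are positive only for sample points on the boundary. Put $w_{ji}=w_{ij}$. The matrix $N$ is positive definite with nonpositive off-diagonal entries, so its inverse $Q$ has nonnegative entries. From $NQ=I$ we get
$$N_{ii}Q_{ij}=\sum_{l\ne i}w_{il}Q_{lj}\qquad(j\ne i).\tag{13}$$

If $w_{ij}>0$, then $Q_{ii}+Q_{jj}-2Q_{ij}=2-2t$, whence $Q_{ij}\le t$ and $Q_{jj}\ge1-2t$. By (13), $w_{ij}\le N_{ii}t/(1-2t)=N_{ii}/(2\Delta)$. Therefore $\sum_lw_{il}\le N_{ii}/2$ for every $i$. It follows that $w_i>0$, and so $Q_{ii}=1$.

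If $w_{ij}=0$, then (13) shows that $Q_{ij}$ is at most half the largest off-diagonal entry of $Q$. That largest entry is thus at most $t$, and every unseen edge has $Q_{ij}\le t/2$. For such an edge,
$$x_{ij}'Qx_{ij}\ge\frac{2-t}{2-2t}>1+\frac t2\ge1+\eta,$$
which proves the claim.

Now spread mass $\epsilon=\max\{W,L\}/(4n)$ evenly over the edge points, and the rest evenly over the $e_i$. As $n\to\infty$, all the $e_i$ are seen with probability tending to one. The number of edge draws tends in law to a Poisson variable of mean $\max\{W,L\}/4$. If $W\ge L$, this variable is at most $W/2$ with probability at least $\frac12>\delta$. Otherwise it is zero with probability $\delta^{1/4}>\delta$. So for large $n$, with probability greater than $\delta$, the mass outside is at least $\epsilon/2\ge(W+L)/(16n)$. ∎

## 6 Conclusions

The false alarm probability of the kernel MVCE is controlled by its effective dimension divided by the relative margin, whatever the regularisation and the scale of the data. For the hard margin ellipsoid this rate is optimal up to an absolute constant, and it determines the worst-case rate for the dilated classical MVCE. Two questions remain open: the best constant in (11), and whether the term $\sqrt{kG}$ in Theorem 1 can be reduced when $k$ is much larger than $K$.
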